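# Sharp limits of global convergence for the Levenberg-Marquardt method with a general LM parameter and an unbounded Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Tang proved that their nonmonotone Levenberg-Marquardt (LM) method with $\lambda_k=\mu_k[(1-\theta)\|F_k\|^\delta+\theta\|J_k^TF_k\|^\delta]$, $\theta\in[0,1]$, $\delta\in(0,3)$, satisfies $\inf_k\|J_k^TF_k\|=0$ when the Jacobian is bounded and Lipschitz continuous. We determine how far this hypothesis can be relaxed. Let the Lipschitz constant of the Jacobian on the ball of radius $R$ be $O(R^b)$. If $\theta>0$ or $\delta<2$, the conclusion holds for all such systems exactly when $b\le 1/2$. If $\theta=0$ and $\delta\ge2$, it holds exactly when $b<2/\delta-1/2$. Strictly below these thresholds we find the exact exponent of the worst-case iteration complexity of the method. The conclusion holds for every quadratic system, but for $\theta<1$ it fails on an explicit solvable cubic system, from an open set of starting points. For the Zhao-Tang reformulation of monotone weighted linear complementarity problems with positive weights, it holds for all instances, solvable or not, if and only if $\theta>0$ or $\delta<5/2$.

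**Keywords** Nonlinear equations, Levenberg-Marquardt method, unbounded Jacobian, lower bound, weighted linear complementarity problem.

**MSC(2010)** 65K05, 90C30.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$. The problem studied here is

$$F(x)=0. \tag{1.1}$$

We put $g=J^TF$, and a subscript $k$ means evaluation at the iterate $x_k$. The Levenberg-Marquardt (LM) method uses the trial step $d_k=-(J_k^TJ_k+\lambda_kI)^{-1}g_k$.

Yamashita and Fukushima [15] analyzed the choice $\lambda_k=\|F_k\|^2$. Fan [6] took $\lambda_k=\mu_k\|F_k\|$ and controlled $\mu_k$ by a trust region test. Ma and Jiang [7] combined $\|F_k\|$ with $\|g_k\|$. Zhao and Tang [17] unified these choices as

$$\lambda_k=\mu_k\psi_k,\qquad \psi_k=(1-\theta)\|F_k\|^\delta+\theta\|g_k\|^\delta,\qquad \theta\in[0,1],\ \delta\in(0,3), \tag{1.2}$$

and made the test nonmonotone. Their global convergence theorem [17, Theorem 2.1] gives

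$$\inf_k\|g_k\|=0, \tag{1.3}$$

that is, the method stops at a stationary point or $\liminf\|g_k\|=0$. It assumes that $J$ is bounded and Lipschitz continuous on $\mathbb R^n$. This excludes every nonlinear polynomial system. It also excludes the application in [17], a reformulation of the weighted linear complementarity problem (wLCP) with cubic growth.

Related results leave these cases open when level sets are unbounded. The bounds of order $\epsilon^{-2}$, up to a logarithm, for reaching $\|g\|\le\epsilon$ in [1, 8, 14] rest on boundedness or global Lipschitz hypotheses. For example, Marumo, Okuno and Takeda [8] bound $J$ on the initial level set. Nesterov [9], Drusvyatskiy and Paquette [5], and Yudin and Gasnikov [16] allow an unbounded Jacobian. However, they require it to be globally Lipschitz, and their stationarity bounds concern a scaled step length.

For trust region methods, Powell [13] and Diouane, Habiboullah and Orban [4] let the model Hessians grow while the objective stays uniformly smooth. The generalized smoothness in [3] ties curvature to the size of the gradient, whereas $\|F\|^2$ can have unbounded curvature where its gradient is bounded. Patel and Berahas [11] gave divergence examples without global smoothness, for gradient descent with prescribed step sizes.

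In this paper we let the Lipschitz constant of $J$ on the ball of radius $R$ be $O(R^b)$, and prove the following for the method of [17].

* Property (1.3) holds for all such systems and all starting points if and only if
$$b\le\tfrac12\quad(\text{when }\theta>0\text{ or }\delta<2),\qquad b<\tfrac2\delta-\tfrac12\quad(\text{when }\theta=0\text{ and }\delta\ge2). \tag{1.4}$$
* Strictly below these thresholds we obtain the exact complexity exponent of the method. For $\delta>2$, every $\theta\in(0,1)$ has a smaller exponent than both $\theta=0$ and $\theta=1$.
* For $\theta<1$, the smallest degree of a polynomial system on which (1.3) can fail is three. This covers Fan's method [6].
* For the reformulation in [17] of monotone wLCPs with positive weights, (1.3) holds for all instances if and only if $\theta>0$ or $\delta<5/2$. The counterexample is an unsolvable instance.

To our knowledge these thresholds and exponents are new, apart from the familiar exponent $2$ that appears as a special case.

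Section 2 recalls the method and proves the upper bounds. Section 3 constructs the matching examples. Section 4 treats the wLCP, and Section 5 concludes.

## 2. The LM method and its global convergence

We begin with the method of [17].

**Algorithm 2.1**

**Step 0:** Fix $\mu_0>m>0$, $0<p_0\le p_1\le p_2<1$, $\tau\in(0,1]$, $\theta\in[0,1]$, $\delta\in(0,3)$ and $x_0$. Put $W_0=\|F_0\|^2$ and $k=0$.

**Step 1:** Stop if $g_k=0$. Otherwise solve $(J_k^TJ_k+\lambda_kI)d_k=-g_k$, with $\lambda_k$ from (1.2).

**Step 2:** Put $Pred_k=\|F_k\|^2-\|F_k+J_kd_k\|^2$ and $\tilde r_k=(W_k-\|F(x_k+d_k)\|^2)/Pred_k$.

**Step 3:** Put $x_{k+1}=x_k+d_k$ if $\tilde r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise. Put $W_{k+1}=(1-\tau)W_k+\tau\|F_{k+1}\|^2$.

**Step 4:** Put $\mu_{k+1}=4\mu_k$ if $\tilde r_k<p_1$, $\mu_{k+1}=\mu_k$ if $p_1\le\tilde r_k\le p_2$, and $\mu_{k+1}=\max\{\mu_k/4,m\}$ otherwise. Increase $k$ and return to Step 1.

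Let $\mathcal K=\{k:\tilde r_k\ge p_0\}$ be the set of successful iterations, and write

$$N_\epsilon=\inf\{k:\|g_k\|\le\epsilon\},\qquad S_N=\sum_{k<N}\|x_{k+1}-x_k\|,$$

$$\ell_k=F_k+J_kd_k,\qquad e_k=F(x_k+d_k)-\ell_k.$$

We always take $\epsilon\in(0,1/2]$. Property (1.3) says that every $N_\epsilon$ is finite. In this section $c,C>0$ denote constants that depend only on $F$, $x_0$ and the parameters in Step 0.

**Lemma 2.1.** *We have $\|F_k\|^2\le W_k$, $W_{k+1}\le W_k$, $\|\ell_k\|\le\|F_k\|$, $\lambda_k\|d_k\|\le\|g_k\|$, and*

$$J_k^T\ell_k=-\lambda_kd_k,\qquad Pred_k=\|J_kd_k\|^2+2\lambda_k\|d_k\|^2\le\|F_k\|^2, \tag{2.1}$$

$$\tau p_0Pred_k\le W_k-W_{k+1}\quad(k\in\mathcal K),\qquad \sum_{k\in\mathcal K}Pred_k\le C, \tag{2.2}$$

$$\tilde r_k\ge1-\frac{2\ell_k^Te_k+\|e_k\|^2}{Pred_k}, \tag{2.3}$$

$$g(x_k+d_k)=-\lambda_kd_k+J_k^Te_k+(J(x_k+d_k)-J_k)^TF(x_k+d_k). \tag{2.4}$$

**Proof.** The first two inequalities are in [17, Lemma 2.2]. The next two and (2.1) follow from the linear system in Step 1. Since $W_k-W_{k+1}=\tau(W_k-\|F_{k+1}\|^2)$, the acceptance test gives (2.2). For (2.3) and (2.4), substitute $F(x_k+d_k)=\ell_k+e_k$ and use $W_k\ge\|F_k\|^2$ and (2.1). □

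Estimating the new gradient by the step, as in (2.4), is standard for regularization methods [10]. Here the estimate worsens as the iterates move out, so we must control the distance travelled. We first treat long steps. For $\rho\in(0,1/2]$ let

$$\mathcal A(\rho)=1\ \ (\delta<2),\qquad \mathcal A(\rho)=\log(1/\rho)\ \ (\delta=2),\qquad \mathcal A(\rho)=\rho^{2-\delta}\ \ (\delta>2).$$

**Lemma 2.2.** *Let $N\le N_\epsilon$, $H\ge1$, $h>0$ and $\rho\in(0,1/2]$. If $\|J_k\|\le H$ for $k<N$, then*

$$\sum_{k\in\mathcal K,\ k<N,\ \|d_k\|\ge h}\|d_k\|\le C\Big(\frac Ah+E+Z\Big),\qquad E=\Big(\frac H\epsilon\Big)^{(\delta-2)_+/2}\log\frac H\epsilon,$$

*where*

* *$A=\epsilon^{-\delta}$ and $Z=0$ if $\theta=1$;*
* *$A=\mathcal A(\epsilon)$ and $Z=0$ if $0<\theta<1$;*
* *$A=\mathcal A(\rho)$ and $Z=H\epsilon^{-1}\rho^{2-\delta/2}$ if $\theta=0$.*

*In the last case $Z$ can be omitted if $\|F_k\|\ge\rho$ for all $k<N$.*

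**Proof.** A step with $\|d_k\|\ge h$ satisfies $\|d_k\|\le\|d_k\|^2/h$. If $\theta=1$, then $\lambda_k\ge m\epsilon^\delta$, and the result follows from (2.1) and (2.2).

Let $\theta<1$. Then $\lambda_k\ge c\|F_k\|^\delta$ and $\|F_k\|\ge\epsilon/H$. By (2.1),

$$\|d_k\|\le C\|F_k\|^{1-\delta/2}\le C(H/\epsilon)^{(\delta-2)_+/2}. \tag{2.5}$$

Call $k$ *exceptional* if $\|F_k\|^2<W_k/2$. For such $k$ we have $W_k\le(1-\tau/2)W_{k-1}$. Since $W_k\ge(\epsilon/H)^2$, there are at most $C\log(H/\epsilon)$ exceptional indices, and they contribute at most $CE$.

The other successful indices satisfy $\lambda_k\ge cW_k^{\delta/2}$. If $\theta>0$, set $\rho=\epsilon$. The bound $\lambda_k\ge c\max\{W_k,\rho^2\}^{\delta/2}$ then holds for all these indices if $\theta>0$, and for those with $W_k\ge\rho^2$ if $\theta=0$. Summing over them, (2.1) and (2.2) give

$$\sum\|d_k\|^2\le C\sum\frac{W_k-W_{k+1}}{\max\{W_k,\rho^2\}^{\delta/2}}\le C\int_0^{W_0}\frac{dw}{\max\{w,\rho^2\}^{\delta/2}}\le C\mathcal A(\rho). \tag{2.6}$$

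There remain, for $\theta=0$, the indices with $W_k<\rho^2$. From $g_k=-J_k^TJ_kd_k-\lambda_kd_k$ we get

$$\epsilon\|d_k\|\le H\|J_kd_k\|\|d_k\|+\lambda_k\|d_k\|^2\le(H\lambda_k^{-1/2}+1)Pred_k\le CHW_k^{-\delta/4}(W_k-W_{k+1}).$$

They contribute at most $CH\epsilon^{-1}\int_0^{\rho^2}w^{-\delta/4}dw\le CZ$. There are no such indices if $\|F_k\|\ge\rho$ throughout. □

To treat short steps, we use the following growth condition.

**Assumption 2.1.** *There are $b\ge0$ and $L>0$ such that, for all $R\ge1$,*

$$\|J(x)-J(y)\|\le LR^b\|x-y\|\qquad\text{whenever }\|x\|,\|y\|\le R.$$

It implies $\|J(x)\|\le CR^{1+b}$ on the same ball. A polynomial system of degree $q\ge2$ satisfies it with $b=q-2$.

Given $\epsilon$, we call $R$ *confining* if $S_{N-1}\le R$ implies $S_N\le R$ whenever $1\le N<N_\epsilon$.

**Lemma 2.3.** *Under Assumption 2.1 there is a constant $c_0\in(0,1]$ such that the following hold for $R\ge1/\epsilon$ and $h=c_0(\epsilon/R^{1+2b})^{1/2}$.*

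(a) *If $N<N_\epsilon$ and $S_{N-1}\le R$, the successful steps with $k<N$ and $\|d_k\|<h$ have total length at most $C/\epsilon$.*

(b) *If $R$ is confining, then $N_\epsilon\le CR^{3/2+b}\epsilon^{-1/2}$.*

**Proof.** Let $k<N<N_\epsilon$ and $S_{N-1}\le R$, and put $u_k=\|x_{k+1}-x_k\|/h$. If $\|d_k\|\le R$, then $\|e_k\|\le CR^b\|d_k\|^2$. Also

$$R^{1+2b}h^2=c_0^2\epsilon,\qquad R^bh\le c_0\epsilon,\qquad \|F_k\|\ge c\epsilon/R^{1+b}.$$

Take $c_0$ small. By (2.4) and $\|F_{k+1}\|\le\|F_k\|+\|e_k\|$, every $k\in\mathcal K$ with $\|d_k\|\le R$ satisfies

$$\|g_{k+1}\|\le\lambda_k\|d_k\|+\frac\epsilon4(u_k+u_k^2),\qquad \|F_{k+1}\|\le(1+u_k^2)\|F_k\|. \tag{2.7}$$

If moreover $u_k<1$, then $\lambda_k\|d_k\|\ge\|g_{k+1}\|/2$, so that

$$Pred_k\ge\epsilon\|d_k\|,\qquad Pred_k\ge\frac{\|g_{k+1}\|^2}{2\lambda_k}. \tag{2.8}$$

The first inequality and (2.2) prove (a).

For (b), fix $N<N_\epsilon$ and put $U=R/h$. By induction $S_N\le R$, so $\sum_{k<N}u_k\le U$. Note that $U\ge\max\{R^b\epsilon^{-2},R^{1+b}\}$. By (2.7), for all $k<N$,

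$$\|g_{k+1}\|\le\exp(u_k)\|g_k\|,\qquad \|F_{k+1}\|\le\exp(u_k)\|F_k\|,\qquad \psi_{k+1}\le\exp(3u_k)\psi_k.$$

Let $\Lambda=C_1R^b$ with $C_1$ large. If $\lambda_k\ge\Lambda$, then $\|d_k\|^2\le R^{-b}$ by (2.1), and (2.3) gives $\tilde r_k\ge1-CR^b/\lambda_k>p_2$. Thus $\mu_k$ increases only when $\lambda_k<\Lambda$. We count the successful indices $k<N$ in four cases.

*Case 1: $u_k\ge1$.* There are at most $U$ such indices.

*Case 2: $\|g_{k+1}\|<\|g_k\|/2$.* If there are $j$ such indices, then $\epsilon<\|g_N\|\le2^{-j}\exp(U)\|g_0\|$. Hence $j\le CU$.

*Case 3: $\lambda_k\ge16\Lambda$ and $\mu_k\ge4m$.* Put $\Phi_k=\max\{\lambda_k,4\Lambda\}$. Every iteration satisfies $\mu_{k+1}\psi_k\le\Phi_k$, hence $\Phi_{k+1}\le\exp(3u_k)\Phi_k$. In the present case $\Phi_{k+1}\le\exp(3u_k)\Phi_k/4$. Since $\Phi_0\le C\Lambda$ and $\Phi_N\ge4\Lambda$, there are at most $CU$ such indices.

*Case 4: none of the above.* Then $\lambda_k\le\max\{16\Lambda,4m\psi_k\}\le C(R^b+\|g_k\|^3)$. By (2.8) and $\epsilon<\|g_k\|\le CR^{1+b}$,

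$$Pred_k\ge\frac{c\|g_k\|^2}{R^b+\|g_k\|^3}\ge c\min\{\epsilon^2R^{-b},R^{-1-b}\}\ge c/U.$$

By (2.2) there are at most $CU$ such indices.

Finally, an unsuccessful iteration multiplies $\mu_k$ by $4$, and a successful one divides it by at most $4$. Since $\mu_N\le\max\{\mu_0,4\Lambda/\min_{k<N}\psi_k\}$ and $\psi_k\ge c(\epsilon/R^{1+b})^\delta$, there are at most $CU+C\log R$ unsuccessful iterations. Therefore $N\le CU$. □

We can now state the upper bound. Define

$$\gamma=\begin{cases}
1-2b, & \theta<1,\ \delta\le2,\\[2pt]
(1-2b)/(2\delta-3), & 0<\theta<1,\ \delta>2,\\[2pt]
(4-\delta-2b\delta)/(3\delta-4), & \theta=0,\ \delta>2,\\[2pt]
(1-2b)/(2\delta+1), & \theta=1.
\end{cases} \tag{2.9}$$

Then $\gamma>0$ exactly when $b$ is strictly below the threshold in (1.4). In that case put

$$p=\frac12+\frac{3+2b}{2\gamma}. \tag{2.10}$$

**Theorem 2.1.** *Let Assumption 2.1 hold.*

(a) *If $\gamma>0$, then $N_\epsilon=O(\epsilon^{-p})$ as $\epsilon\to0$, with an additional factor $(\log(1/\epsilon))^{(3+2b)/(1-2b)}$ when $\theta<1$ and $\delta=2$.*

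(b) *If (1.4) holds, then (1.3) holds.*

**Proof.** (a) In every case $\gamma\le1-2b$. Put $\sigma=(1-2b-\gamma)/2$. First exclude the case $\theta<1$, $\delta=2$. For a large constant $K$, define $R$ by $R^\gamma=K/\epsilon$. Then $1/\epsilon\le R/K$, and Lemma 2.3 has $h=c_0\sqrt K R^{\sigma-1}$.

Suppose $N<N_\epsilon$ and $S_{N-1}\le R$. Apply Lemma 2.2 with $H=CR^{1+b}$. Since $H/\epsilon\le CR^2$ and $\delta<3$, we have $E=o(R)$. Moreover $A\le R^\sigma$ and $Z\le CR/K$, for the following reasons.

* If $\theta=1$, then $\sigma=\delta\gamma$ and $A=\epsilon^{-\delta}$.
* If $0<\theta<1$ and $\delta>2$, then $\sigma=(\delta-2)\gamma$ and $A=\epsilon^{2-\delta}$.
* If $\theta<1$ and $\delta<2$, then $\sigma=0$ and $A=1$. For $\theta=0$ take $\rho=\epsilon/H$, so that $Z$ is absent.
* If $\theta=0$ and $\delta>2$, take $\rho=R^{-\alpha}$ with $\alpha=2(1-b)/(3\delta-4)$, and use the identities
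$$\sigma=(\delta-2)\alpha,\qquad \gamma+b=(2-\delta/2)\alpha. \tag{2.11}$$

Together with Lemma 2.3(a), this gives $S_N\le CR/\sqrt K+o(R)$, where $C$ does not depend on $K$. Hence $R$ is confining for large $K$ and small $\epsilon$, and Lemma 2.3(b) gives the bound.

If $\theta<1$ and $\delta=2$, define $R$ by $R^\gamma=K\log^2(1/\epsilon)/\epsilon$ and take $\rho=\epsilon/H$. Then $h=c_0\sqrt K\log(1/\epsilon)/R$, and $A\le C\log(1/\epsilon)$ once $\epsilon\le1/K$. The same argument applies.

(b) Only the case $b=1/2$, with $\theta>0$ or $\delta<2$, remains. Suppose $N_\epsilon=\infty$. We claim that $\sum_{k\in\mathcal K}\|d_k\|^2<\infty$. For $\theta>0$ this follows from $\lambda_k\ge m\theta\epsilon^\delta$ and (2.2). For $\theta=0$ and $\delta<2$, let $\rho\to0$ in (2.6). This covers all but the exceptional indices, and along those $\|d_k\|^2\le CW_k^{1-\delta/2}$ decays geometrically by (2.5).

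Keep $\epsilon$ fixed and let $R\to\infty$, so that $h=c_0\sqrt\epsilon/R\to0$. By dominated convergence,

$$h\sum_{k\in\mathcal K,\ \|d_k\|\ge h}\|d_k\|\le\sum_{k\in\mathcal K}\min\{h\|d_k\|,\|d_k\|^2\}\to0.$$

Thus the long steps have total length $o(R)$. By Lemma 2.3(a), large $R$ are confining, which contradicts Lemma 2.3(b). □

## 3. Lower bounds for Algorithm 2.1

In our examples the iterates follow a valley whose walls become steeper. Each step removes the current offset from the valley floor and creates a new one. The offset is too small to spoil the ratio test, but the steep wall turns it into a large gradient.

The first construction prescribes the iterates and then interpolates, a technique we take from Cartis, Gould and Toint [2].

**Lemma 3.1.** *Let $b,\bar\gamma\ge0$, $\beta>0$ and $\iota\in\{0,1\}$. Define $\nu$ by*

$$(1-\theta)(\iota+t^{-\beta})^{\delta/2}+\theta t^{-\delta\bar\gamma}\asymp t^{-\nu}\qquad(t\ge1),$$

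*and put $\sigma=\nu-\beta$. Suppose that*

$$\bar\gamma+2\sigma=1-2b,\qquad \beta-\sigma\le2(\bar\gamma+b),\qquad \nu\le\delta(1+\beta). \tag{3.1}$$

*Then there are a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^2$ satisfying Assumption 2.1 with exponent $b$, and a starting point, such that $\|g_k\|\ge c(k+1)^{-\bar\gamma/(2-\sigma)}$ for all $k$.*

**Proof.** Note that $\sigma\le1/2$. Let $u$ be smooth on $\mathbb R$, constant for $t\le0$, and equal to $(\iota+t^{-\beta})^{1/2}$ for $t\ge1$. Thus $uu'=-\frac\beta2t^{-1-\beta}$ for $t\ge1$. For $\eta\in(0,1]$ put

$$q(t,y)=(1+t^2+y^2)^{(1+b)/2},\qquad V(t)=\frac{\eta t^{-\bar\gamma}}{q(t,0)},\qquad F(t,y)=\begin{pmatrix}u(t)\\ v(t)+y\,q(t,y)\end{pmatrix}.$$

We shall choose $t_0$ large, $t_{k+1}=t_k+h_k$, and a function $v$ with

$$v(t_k)=V(t_k),\qquad v'(t_k)=-V(t_k)/h_k. \tag{3.2}$$

*Choice of the steps.* At a point $(t,0)$ where $v=V$ and $v'=-V/h$, we have

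$$F=\begin{pmatrix}u\\V\end{pmatrix},\qquad J=\begin{pmatrix}u'&0\\-V/h&q\end{pmatrix},\qquad g=\begin{pmatrix}uu'-V^2/h\\ \eta t^{-\bar\gamma}\end{pmatrix}.$$

Let $\psi(t,h)$ be the resulting value in (1.2), and let $\mu\in[m,\mu_0]$. The vector $(h,0)$ is the LM step exactly when

$$h=\frac{|uu'|}{\mu\psi(t,h)+(u')^2}. \tag{3.3}$$

By (3.1),

$$V^2\le\eta^2t^{\sigma-\beta-2}\le u^2,\qquad \frac{V^2}{|uu'|}\le\frac{2\eta^2}\beta t^{\sigma-1},\qquad (u')^2\le Ct^{-2-\beta}\le Ct^{-\nu}.$$

If $h\ge V^2/|uu'|$, the first component of $g$ has modulus at most $\beta t^{-1-\beta}$. Hence $c\eta^\delta t^{-\nu}\le\psi(t,h)\le Ct^{-\nu}$, with $c,C$ independent of $\eta$. The right side of (3.3) then lies in an interval

$$I_t=[c_1t^{\sigma-1},\,C_\eta t^{\sigma-1}],$$

where $c_1$ is independent of $\eta$. Fix $\eta$ with $2\eta^2/\beta\le(1-p_2)c_1$. Then

$$V^2\le(1-p_2)|uu'|h\qquad(h\in I_t). \tag{3.4}$$

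So the right side of (3.3) maps $I_t$ continuously into itself and has a fixed point. Let $h_k$ be a fixed point for $t=t_k$ and $\mu=\max\{4^{-k}\mu_0,m\}$. Since $h_k\asymp t_k^{\sigma-1}$, we have $t_k\to\infty$, $h_{k+1}\asymp h_k$ and $t_k\le C(k+1)^{1/(2-\sigma)}$.

*Interpolation.* Take a smooth $\chi$ with $\chi(0)=1$ and $\chi'(0)=-1$, and set

$$v(t)=\sum_kV(t_k)\,\chi\Big(\frac{t-t_k}{h_k}\Big).$$

If $\chi$ is supported close enough to $0$, the terms have disjoint supports and (3.2) holds. On the $k$-th support,

$$|v''|\le CV(t_k)/h_k^2\le Ct_k^{1-b-\bar\gamma-2\sigma}=Ct_k^b.$$

The second derivatives of $u$ and $yq$ are $O(R^b)$ on the ball of radius $R$. Thus Assumption 2.1 holds.

*The ratio test.* At $(t_k,0)$, (3.4) gives $Pred_k\le2|uu'|h_k+V^2\le(3-p_2)|uu'|h_k$. Since $V$ decreases,

$$W_k-\|F(t_{k+1},0)\|^2\ge t_k^{-\beta}-t_{k+1}^{-\beta}=(2+o(1))|uu'|h_k\qquad(t_k\to\infty).$$

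Because $2/(3-p_2)>p_2$, we get $\tilde r_k>p_2$ for all $k$ if $t_0$ is large. By induction, the algorithm generates the prescribed points $(t_k,0)$ and multipliers. Finally, $\|g_k\|\ge\eta t_k^{-\bar\gamma}$. □

**Theorem 3.1.** *Fix $b\ge0$ and the parameters of Algorithm 2.1. In each of the following statements, there are a $C^\infty$ map on $\mathbb R^2$ satisfying Assumption 2.1 with exponent $b$, and a starting point, with the stated property.*

(a) *If $\gamma>0$ and $p'<p$, then $N_\epsilon\ge c\epsilon^{-p'}$ for all small $\epsilon$. If $\theta<1$ and $\delta>2$, one can take $p'=p$.*

(b) *If (1.4) fails, then $\inf_k\|g_k\|>0$.*

**Proof.** Apply Lemma 3.1 with the following data, where $\alpha=2(1-b)/(3\delta-4)$.

| Case | $\iota$ | $\beta$ | $\bar\gamma$ | $\nu$ |
|---|---|---|---|---|
| $\theta<1,\ \delta\le2,\ b<\frac12$ | $1$ | small | $1-2b+2\beta$ | $0$ |
| $\theta=1,\ b<\frac12$ | $1$ | small | $\frac{1-2b+2\beta}{2\delta+1}$ | $\delta\bar\gamma$ |
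| $0<\theta<1,\ \delta>2,\ b<\frac12$ | $0$ | $2\gamma$ | $\gamma$ | $\delta\gamma$ |
| $\theta=0,\ \delta\ge2,\ b\le\frac2\delta-\frac12$ | $0$ | $2\alpha$ | $\gamma$ | $\delta\alpha$ |
| $b>\frac12$ | $1$ | $b-\frac12$ | $0$ | $0$ |

Substitution verifies (3.1) in each row. The fourth row uses (2.11), which also holds for $\delta=2$ and for $\gamma=0$.

If $\bar\gamma>0$, the lemma gives $N_\epsilon\ge c\epsilon^{-(2-\sigma)/\bar\gamma}$ for small $\epsilon$, and

$$\frac{2-\sigma}{\bar\gamma}=\frac12+\frac{3+2b}{2\bar\gamma}.$$

In the first two rows $\bar\gamma\to\gamma$ as $\beta\to0$. This proves (a).

We have $\bar\gamma=0$ in the fifth row, and in the fourth row when $b=2/\delta-1/2$. Since Assumption 2.1 remains true when $b$ is increased, (b) follows. □

**Remark 3.1.** For a globally Lipschitz Jacobian ($b=0$), the exact exponents are as follows.

| | $\theta=0$ | $0<\theta<1$ | $\theta=1$ |
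|---|---|---|---|
| $\delta\le2$ | $2$ | $2$ | $3\delta+2$ |
| $2<\delta<3$ | $\frac{4(\delta-1)}{4-\delta}$ | $3\delta-4$ | $3\delta+2$ |

The local order $\min\{1+\delta,4-\delta,2\}$ in [17] does not depend on $\theta$. In contrast, on the range $2<\delta<3$ introduced there, the global exponent strictly favours a mixture. At $\delta=5/2$ the three exponents are $4$, $3.5$ and $9.5$.

By Theorem 2.1, (1.3) holds for every quadratic system. We next show that failure needs neither interpolation nor a specially tuned starting point. Consider the cubic system

$$F(x,y,z,u)=\big(x(xz-y^2),\ \ x(xu-y),\ \ x(z^2-x),\ \ 1+u\big)^T, \tag{3.5}$$

which has the solution $(1,-1,1,-1)$.

**Theorem 3.2.** *For any parameters of Algorithm 2.1 with $\theta<1$, there is a nonempty open set of starting points from which every iteration on (3.5) is successful and $\inf_k\|g_k\|>0$. If $\theta=0$, then $\|g_k\|\to1/(256m^2)$ on this set.*

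**Proof.** Let $G=(G_1,G_2,G_3)$ be the first three components of $F$, and put

$$w=(4,3,2,-1)^T,\qquad D=\operatorname{diag}(t^4,t^3,t^2,t^{-1}),\qquad(\omega_1,\omega_2,\omega_3)=(10,7,8).$$

Then $G_j(D\xi)=t^{\omega_j}G_j(\xi)$. At $\mathbf 1=(1,1,1,1)^T$ we have $G(\mathbf 1)=0$ and

$$G'(\mathbf 1)=\begin{pmatrix}1&-2&1&0\\1&-1&0&1\\-1&0&2&0\end{pmatrix}.$$

The last three columns are independent, and the kernel is spanned by $w$.

Write a point with $x>0$ as $D\xi$, where $t=x^{1/4}$ and $\xi_1=1$. For large $T$ let

$$\Omega=\{D\xi:\ t>T,\ \|\xi-\mathbf 1\|<t^{-14}\}.$$

On $\Omega$ we have $1\le\|F\|\le2$ and $\|F\|=1+o(1)$. We analyze one LM step $d=D\zeta$ from $\Omega$, with $\lambda$ in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. All estimates are uniform as $t\to\infty$, and subscripts on $\ell$ and $e$ now denote components.

*The step.* By Lemma 2.1, $\ell_4=O(1)$. Put $\pi_j=t^{\omega_j}\ell_j$ for $j\le3$. Multiplying $J^T\ell=-\lambda d$ by $D$ gives

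$$G'(\xi)^T\pi+t^{-1}\ell_4(0,0,0,1)^T+\lambda D^2\zeta=0. \tag{3.6}$$

Hence $\pi=O(t^{-1}+t^8\|\zeta\|)$, and

$$\nabla G_j(\xi)^T\zeta=t^{-2\omega_j}\pi_j-G_j(\xi)=O(t^{-14}+t^{-6}\|\zeta\|).$$

The kernel of $G'(\xi)$ is spanned by a vector $w(\xi)=w+o(1)$. Therefore $\zeta=s(w+o(1))+O(t^{-14})$ for some scalar $s$. The inner product of (3.6) with $w(\xi)$ is

$$\lambda t^8\big[(16+o(1))s+O(t^{-14})\big]=(1+o(1))t^{-1}\ell_4.$$

It follows first that $s=O(t^{-9})$, then that $\ell_4=1+o(1)$, and finally that

$$s=\frac{1+o(1)}{16\lambda t^9},\qquad \zeta=s(w+o(1)).$$

In particular $\|d\|\asymp t^{-5}$, and $x$ increases by an amount of this order. Also $\pi=O(t^{-1})$, so $\ell_j=O(t^{-8})$ for $j\le3$.

*The trial point.* Since $G_1(\mathbf 1+sw)=-s^2(1+4s)$, Taylor's formula gives

$$e_1=-(1+o(1))t^{10}s^2=O(t^{-8}),\qquad e_2,e_3=O(t^{-10}),\qquad e_4=0.$$

Thus $G=O(t^{-8})$ at the trial point. Its scaled coordinates satisfy $t<t^+=(1+o(1))t$, $\xi^+=\mathbf 1+o(1)$ and $G(\xi^+)=O(t^{-15})$. The inverse function theorem in the last three variables gives $\xi^+-\mathbf 1=O(t^{-15})$. So the trial point lies in $\Omega$.

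Next, $2\ell^Te+\|e\|^2=O(t^{-16})$, while $Pred\ge2\lambda\|d\|^2\ge ct^{-10}$. By (2.3), $\tilde r>p_2$.

At the current point $\|J\|=O(t^8)$ and $\|\nabla G_1\|=(1+o(1))t^8$. The change in $J$ along the step is $O(t^4\|d\|)=o(1)$. By (2.4), the new gradient satisfies

$$\|g^+\|=t^{18}s^2+o(1)=\frac{1+o(1)}{256\lambda^2}. \tag{3.7}$$

*Induction.* Choose

$$\lambda_-=m(1-\theta),\qquad \Gamma=3+\frac1{128\lambda_-^2},\qquad \lambda_+=\mu_0\Gamma^\delta,$$

and then take $T$ large. The set $\Omega\cap\{\|g\|<\Gamma\}$ is open. It contains the points $D\mathbf 1$ with $t>T$, where $\|g\|=1+1/t$. On this set $\mu\in[m,\mu_0]$ implies $\lambda\in[\lambda_-,\lambda_+]$, and $g\ne0$ because $d\ne0$.

The estimates above show that the set is invariant and that $\mu_k=\max\{4^{-k}\mu_0,m\}$. They also give $t_k\to\infty$ and $\|g_k\|\ge1/(512\lambda_+^2)$ for $k\ge1$. If $\theta=0$, then $\lambda_k\to m$, and (3.7) gives the limit. □

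## 4. Application to weighted linear complementarity problems

The reformulation used in [17] has $b=1$, so it lies outside (1.4). Its structure nevertheless allows convergence, up to a different threshold.

### 4.1. Global convergence for the equations arising from wLCP

Given a weight vector $w\ge0$, Potra's wLCP [12] asks for $x,s\in\mathbb R^n$ and $y\in\mathbb R^l$ with

$$x,s\ge0,\qquad Px+Qs+By=a,\qquad x_is_i=w_i\quad(i=1,\dots,n),$$

where $a\in\mathbb R^{n+l}$. It is *monotone* if $P\Delta x+Q\Delta s+B\Delta y=0$ implies $\Delta x^T\Delta s\ge0$. With $z=(x,s,y)$, Zhao and Tang [17] solve

$$F(z)=\begin{pmatrix}Px+Qs+By-a\\ \big(\phi^{w_i}(x_i,s_i)\big)_{i=1}^n\end{pmatrix}=0,\qquad \phi^\omega(x,s)=(x+s)^3-(x^2+s^2+2\omega)^{3/2}. \tag{4.1}$$

For scalar arguments write $\phi=\phi^\omega$ and $r=\sqrt{x^2+s^2+2\omega}$. For $r>0$,

$$\phi_x=3[(x+s)^2-xr],\qquad \phi_{xx}=3[2(x+s)-x^2/r-r],\qquad \phi_{xs}=3[2(x+s)-xs/r],$$

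and symmetrically in $s$. The gradient is continuous everywhere and the second derivatives are $O(r)$. Hence Assumption 2.1 holds with $b=1$.

**Lemma 4.1.** *Fix $\omega\ge0$.*

(a) *If $|\phi|<3r^3/4$, then $x+s>0$ and $|xs-\omega|\le2|\phi|/r$.*

(b) *As $x\to\infty$ with $xs\to\omega$,*

$$\phi_x=3\omega+o(1),\quad \phi_s\sim3x^2,\quad \phi_{xx}=\frac{6\omega+o(1)}x,\quad \phi_{xs}\sim6x,\quad \phi_{ss}=O(x).$$

**Proof.** We have $\phi=(x+s-r)[(x+s)^2+(x+s)r+r^2]$, and the bracket is at least $3r^2/4$. So in (a), $|x+s-r|\le4|\phi|/(3r^2)<r$. Now use $2(xs-\omega)=(x+s-r)(x+s+r)$. For (b), insert $r=x+\omega/x+O(x^{-3})$ in the derivative formulas. □

**Lemma 4.2.** *Fix a run of Algorithm 2.1 on (4.1), and fix $\epsilon$. There is $c_2\in(0,\epsilon]$ with the following property. If $R\ge1$, $k\in\mathcal K$, $\|z_k-z_0\|\le R$, $\|g_{k+1}\|>\epsilon$ and $\|d_k\|<h:=c_2R^{-1/2}$, then $Pred_k\ge h\|d_k\|$.*

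**Proof.** If $\|J_kd_k\|\ge h$, the result follows from (2.1). So assume $\|J_kd_k\|<h$. Write $\phi_i(z)=\phi^{w_i}(x_i,s_i)$, and let $e^{(i)}$ be its Taylor remainder along $d_k$. By (2.4),

$$g_{k+1}+\lambda_kd_k=\sum_i\Big[e^{(i)}\nabla\phi_i(z_k)+\phi_i(z_{k+1})\big(\nabla\phi_i(z_{k+1})-\nabla\phi_i(z_k)\big)\Big].$$

If $\|(x_i,s_i)\|$ is below a fixed large constant at $z_k$, the $i$-th term is $O(h)$.

Otherwise, by symmetry, let $x_i\ge s_i$. Both endpoints of the step satisfy $|\phi_i|\le\|F_0\|$, and $\|d_k\|\le1$. By Lemma 4.1(a), $x_i$ is large and $s_i=w_i/x_i+O(x_i^{-2})$ at both endpoints, hence along the whole step. So Lemma 4.1(b) applies there.

Let $(d_x,d_s)$ be the corresponding components of $d_k$. From $|\phi_xd_x+\phi_sd_s|<h$ we get $d_s=O(h/x_i^2)$. Therefore

$$e^{(i)}=O(h^2/x_i),\qquad e^{(i)}\nabla\phi_i(z_k)=O(x_ih^2)=O(Rh^2).$$

The $s_i$-component of $g_{k+1}$ equals $\phi_s\phi_i+O(1)$, evaluated at $z_{k+1}$. Thus $|\phi_i(z_{k+1})|\le C(1+\|g_{k+1}\|)/x_i^2$. The change in $\nabla\phi_i$ is $O(x_ih)$. Summing over $i$ gives

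$$\|g_{k+1}\|\le\lambda_k\|d_k\|+CRh^2+Ch(1+\|g_{k+1}\|).$$

For small $c_2$, the last two terms total at most $\|g_{k+1}\|/2$. Then $\lambda_k\|d_k\|\ge\epsilon/2$, and $Pred_k\ge\epsilon\|d_k\|\ge h\|d_k\|$. □

**Theorem 4.1.** *Algorithm 2.1 applied to (4.1) satisfies (1.3) from every starting point in each of the following cases.*

(a) *$\theta>0$ or $\delta<12/5$, with arbitrary data and $w\ge0$.*

(b) *$\delta<5/2$, the wLCP is monotone, and $w>0$.*

**Proof.** Suppose $N_\epsilon=\infty$. Constants may now depend on $\epsilon$. By Lemma 2.3(b) with $b=1$, it suffices to show that large $R$ are confining.

Let $S_{N-1}\le R$ and $h=c_2R^{-1/2}$. By Lemma 4.2 and (2.2), the successful steps with $k<N$ that are shorter than $h$ have total length $O(R^{1/2})$. For the others use Lemma 2.2 with $H=CR^2$, so that $E=o(R)$. It remains to arrange

$$A=o(R^{1/2}),\qquad Z=o(R). \tag{4.2}$$

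(a) If $\theta>0$, then $A$ is constant and $Z=0$. If $\theta=0$, take $\rho=R^{-5/4}$. Then $A=\mathcal A(R^{-5/4})$ and $Z=O(R^{5\delta/8-1/2})$. Both satisfy (4.2) when $\delta<12/5$.

(b) We may assume $\theta=0$. We claim that

$$\|F_k\|\ge\frac c{1+\|z_k\|}\qquad\text{for all }k. \tag{4.3}$$

Given this, take $\rho=c'/R$ with $c'$ small. Then $Z$ is absent, and $A=o(R^{1/2})$ because $\delta<5/2$.

To prove (4.3), note that $\|F_k\|\ge\epsilon/\|J_k\|$ and that $J$ depends only on $(x,s)$. So it suffices to consider points where $\|(x,s)\|$ is large and $\|F(z)\|$ is small. At such points Lemma 4.1(a) gives $x,s>0$ and $w_i/2\le x_is_i\le2w_i$. Let

$$\mathcal L=\{(x,s):Px+Qs+By=a\text{ for some }y\}.$$

If $\mathcal L$ is empty, $\|F\|$ is bounded away from zero. Otherwise $\operatorname{dist}((x,s),\mathcal L)\le C\|F(z)\|$, and there are two cases.

*Case 1: $\mathcal L$ contains a point $(\hat x,\hat s)>0$.* Apply monotonicity to this point and the projection of $(x,s)$ onto $\mathcal L$. This gives $(x-\hat x)^T(s-\hat s)\ge-C\|F(z)\|\|(x,s)\|$, and hence

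$$c\|(x,s)\|\le\hat s^Tx+\hat x^Ts\le C+C\|F(z)\|\|(x,s)\|.$$

This is impossible when $\|(x,s)\|$ is large and $\|F(z)\|$ is small.

*Case 2: $\mathcal L$ misses the open positive orthant.* By separation, there is a nonzero $\pi\ge0$ whose inner product with every point of $\mathcal L$ is nonpositive. Every component of $(x,s)$ is at least $c/\|(x,s)\|$. Therefore

$$c/\|(x,s)\|\le\pi^T(x,s)\le C\|F(z)\|.$$

This proves (4.3). □

### 4.2. Sharpness of the threshold $\delta=5/2$

Take $n=1$, $l=0$, the linear equation $s=0$, and the weight $w=1$. This wLCP is monotone and has no solution. Its reformulation is

$$F(x,s)=\big(s,\ \phi^1(x,s)\big)^T. \tag{4.4}$$

**Theorem 4.2.** *Let $\theta=0$ and $5/2\le\delta<3$, with the other parameters arbitrary. For large $T$, every run of Algorithm 2.1 on (4.4) that starts in the nonempty open set*

$$\Omega=\{(x,s):\ x>T,\ |\phi^1(x,s)|<1/x\}$$

*is infinite and satisfies $x_k\to\infty$, $F_k\to0$, and*

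$$\|g_k\|\ge c\,x_k^{\min\{2\delta-5,\,1/3\}}\qquad\text{for all large }k.$$

*In particular (1.3) fails, and $\|g_k\|\to\infty$ if $\delta>5/2$.*

**Proof.** The set $\Omega$ contains $(x,1/x)$ for $x>T$. Put

$$\beta=\min\{\delta,8/3\},\qquad C_0=(5/(1-p_2))^{1/3},\qquad M=\max\{\mu_0,8C_0\}.$$

We show that an iteration preserves the conditions

$$(x,s)\in\Omega,\qquad m\le\mu\le Mx^{\delta-\beta}, \tag{4.5}$$

which hold initially. All estimates are uniform under (4.5) as $x\to\infty$.

By Lemma 4.1(a), $xs=1+O(x^{-2})$. Hence $\frac12x^{-\delta}\le\|F\|^\delta\le Cx^{-\delta}$ and $cx^{-\delta}\le\lambda\le Cx^{-\beta}$. For the step $(d_x,d_s)$, write

$$\ell_1=s+d_s,\qquad \ell_2=\phi+\phi_xd_x+\phi_sd_s.$$

Then (2.1) reads

$$\phi_x\ell_2=-\lambda d_x,\qquad \ell_1+\phi_s\ell_2=-\lambda d_s.$$

Starting from $\|\ell\|\le\|F\|=O(1/x)$ and using Lemma 4.1(b), we obtain in turn

$$d_s=O(1/x),\qquad \ell_2=O(x^{-3}),\qquad d_x=O(x^{\delta-3})=o(1),\qquad d_s=o(x^{-2}).$$

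Therefore $\ell_1\sim1/x$, $\ell_2\sim-1/(3x^3)$, and

$$d_x\sim\frac1{\lambda x^3}\ge cx^{\beta-3}\ge cx^{-1/2},\qquad d_s\sim-\frac{d_x}{x^2}. \tag{4.6}$$

The first component of $e$ is zero. By Lemma 4.1(b), the second is

$$e_2=\tfrac12\big(6-12+o(1)\big)\frac{d_x^2}x\sim-\frac{3d_x^2}x.$$

Since $\ell_2=o(e_2)$, the new value of $\phi$ is asymptotic to $e_2=o(1/x)$. So the trial point lies in $\Omega$. The $s$-component of $g$ there is $s+\phi_s\phi\sim-9xd_x^2$, and (4.6) gives

$$\|g^+\|\ge cx^{2\beta-5}. \tag{4.7}$$

By (2.3),

$$1-\tilde r\le\frac{(9+o(1))d_x^4/x^2}{2\lambda d_x^2}<\frac5{\lambda^3x^8}.$$

Thus $\mu$ can increase only if $\lambda<C_0x^{-8/3}$. In that case $\mu\le2C_0x^{\delta-8/3}$, so $4\mu\le Mx^{\delta-\beta}$. Since $x$ never decreases, (4.5) is preserved.

The run is infinite because $d_x\ne0$. Infinitely many iterations are successful, since otherwise $\mu_k\to\infty$ at a fixed iterate, contrary to (4.5). By (4.6), $x_k\to\infty$, and so $F_k\to0$. The gradient bound follows from (4.7). □

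**Corollary 4.1.** *Algorithm 2.1 applied to (4.1) satisfies (1.3) for every monotone wLCP with positive weights and every starting point if and only if $\theta>0$ or $\delta<5/2$.*

**Remark 4.1.** A counterexample in this class must be unsolvable. A solution is a positive point of $\mathcal L$, so Case 1 in the proof of Theorem 4.1 allows a constant $\rho$. Then (4.2) holds for every $\delta\in(0,3)$.

## 5. Conclusions

Within the growth scale of Assumption 2.1, the global convergence theorem of [17] extends exactly to the range (1.4). Strictly below the thresholds, the worst-case complexity exponent of Algorithm 2.1 is (2.10). The theorem extends to all quadratic systems and, for $\theta<1$, does not extend to all cubic ones. For the reformulation (4.1) of monotone wLCPs with positive weights, a positive $\theta$ is necessary and sufficient to retain the whole range $\delta\in(0,3)$.

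We have not settled three points:

* whether the logarithm in Theorem 2.1(a) is needed;
* the smallest degree of a polynomial counterexample when $\theta=1$;
* the range $12/5\le\delta<5/2$, $\theta=0$, for wLCPs that are not monotone or have zero weights.
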